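# SMSP: Sketched Moments, Stored Pairs, and the Memory Cost of AUC Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Scalable methods for maximizing the area under the ROC curve (AUC) compress the data into a small summary and optimize a convex surrogate. This paper determines how large the summary must be when the target is the AUC itself. A learner reads $n$ positive/negative pairs in $\mathbb R^d$ once and must come within $\epsilon$ of the best linear ranker. When the pairwise differences have density at most twice the standard Gaussian, we show that the memory required is $d^2/(\epsilon^2\sqrt{\log n})$ bits, up to factors polylogarithmic in $d/\epsilon$. This holds from $n\approx d/\epsilon^2$ until $n$ is nearly exponential in $\min\{d,\epsilon^{-2}\}$. Thus, for polynomially large datasets, no summary substantially improves on storing $d/\epsilon^2$ random pairs. Saving a factor $K$ in memory is possible, but takes about $\exp(K^2)$ samples. The same tradeoff holds for agnostic learning of halfspaces under the Gaussian distribution.

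*Index Terms*—Area under curve, bipartite ranking, agnostic learning, memory-sample tradeoffs, sketching, streaming lower bounds.

## I. INTRODUCTION

The AUC of a scoring function is the probability that it ranks a random positive instance above a random negative one. Since the number of such pairs is enormous in applications, practical methods retain only a summary of the data. Online AUC maximization keeps a buffer of past instances [1], [2], one-pass AUC optimization keeps class means and covariances [3], and saddle point methods keep a single iterate [4].

The Mini-Batch AUC (MBA) method of Gultekin, Saha, Ratnaparkhi and Paisley [5] combines two kinds of compression. It first samples pairs, in a number that does not depend on the size of the dataset. It then replaces these pairs by the first two moments of their differences. The first step remains valid for the true AUC, where about $d/\epsilon^2$ pairs, or $d^2/\epsilon^2$ numbers, give accuracy $\epsilon$. The second step relies on the squared surrogate loss. This raises a basic question. If data are abundant, can higher moments, or any other summary, take the place of the stored pairs?

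Lower bounds of this type go back to Raz's theorem that learning parities on $d$ bits takes quadratic memory or exponentially many samples [6], extended in [7], [8]. For parities with bias $\epsilon$, [9] proved a bound of $d^2/\epsilon$ and conjectured $d^2/\epsilon^2$. The conjecture was recently established in [10]; see also [11]. In continuous settings, tradeoffs are known for high-precision regression [12] and for non-Gaussian component analysis [13], [14]. To our knowledge, the published literature has no matching bounds in $d$ and $\epsilon$ for ranking or for agnostic halfspaces, even with polynomially many samples.

In this paper we obtain bounds that match in $d$, $\epsilon$ and $n$ together, up to powers of $\log(d/\epsilon)$. For parities, the memory requirement stays flat until the sample size is exponential. Here it falls continuously, as $d^2/(\epsilon^2\sqrt{\log n})$. The upper bound comes from an algorithm called Sketched Moments and Stored Pairs (SMSP), in which moments of order $k$ replace all but about a $k^{-1/2}$ fraction of the pairs. The lower bound applies to every one-pass algorithm and needs no computational assumption.

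Several ingredients come from earlier work. SMSP uses polynomial approximation of halfspaces [15], smoothing before truncation [16], and the sketch of [17]. The hard instance is a hidden-direction model [18] with an oscillating perturbation, as in cryptographic hardness results for halfspaces [19]. Counting exceptional steps toward a fixed memory state is due to [7], and following Fourier mass through a stream appears in [20]. The passage from $\epsilon^{-1}$ to $\epsilon^{-2}$ for parities belongs to [10], whose results we do not use. The main difficulty here is that distinct Gaussian frequencies overlap by $n^{-O(1)}$, whereas likelihood ratios can be nearly exponential in $d$. We handle this with a covering bound for the peaks of a Gaussian mixture.

The rest of the paper is arranged as follows. Section II defines the problems and the memory model. Section III presents SMSP, and Section IV proves the upper and lower bounds. Section V gives consequences, and Section VI concludes.

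## II. BACKGROUND: TWO PROBLEMS

Throughout, $d\ge3$, $0<\epsilon\le 1/2$, and $\ell:=\log(d/\epsilon)$. Logarithms are natural, $\gamma=\mathcal N(0,I_d)$, and $c,C$ denote positive absolute constants.

### A. Bipartite Ranking

Let $x^+\sim\mathcal P^+$ and $x^-\sim\mathcal P^-$ be independent, and put $z=x^+-x^-$. For a unit vector $w$, counting ties as one half,

$$\mathrm{AUC}(w)=\tfrac12+\tfrac12U(w),\qquad U(w):=\mathbb E\,\mathrm{sign}(w^\top z).\tag{1}$$

An instance is *admissible* if the law of $z$ has density at most $2$ with respect to $\gamma$. The task is to find $w$ whose AUC is within $\epsilon$ of the maximum.

### B. Agnostic Classification

Here $x\sim\gamma$, and the label $y\in\{\pm1\}$ has an arbitrary conditional law. The task is to find a classifier whose error is within $\epsilon$ of the best halfspace through the origin. The classifier need not be a halfspace.

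The vector $z=yx$ has density at most $2$ with respect to $\gamma$, and the accuracy of the halfspace $w$ is given by Eq. (1). An algorithm for admissible ranking that uses only differences therefore solves this problem too.

### C. Memory-Bounded Learning

A learner with $M$ bits has a state $V_t\in\{0,1\}^M$. At step $t\le n$ it receives a fresh pair, or labeled example, and computes $V_t$ from this input and $V_{t-1}$. Its output is determined by $V_n$. These maps are arbitrary measurable functions, which may depend on $t$ and on a random string available at no cost. This is the branching program model of [6], [12]. Computation within a step is unrestricted.

An *$\epsilon$-learner* succeeds with probability at least $2/3$ on every instance. For either problem, $M^\star(d,\epsilon,n)$ denotes the least memory of an $\epsilon$-learner with $n$ inputs.

## III. SKETCHED MOMENTS AND STORED PAIRS

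We split the sign function into a smooth part, which moments can capture, and a small remainder. Fix $\sigma\in[\epsilon/20,1]$, let $\rho=\sqrt{1-\sigma^2}$, and for $\zeta\sim\mathcal N(0,1)$ define

$$\psi(t)=\mathbb E\,\mathrm{sign}(\rho t+\sigma\zeta),\qquad r(t)=\mathrm{sign}(t)-\psi(t).$$

The function $\psi$ is odd and nondecreasing, so $|r|\le1$. Sheppard's formula gives

$$\mathbb E|r(\zeta)|=1-\tfrac2\pi\arcsin\rho=\tfrac2\pi\arcsin\sigma\le\sigma.\tag{2}$$

The $j$th Hermite coefficient of $\psi$ is $\rho^j$ times that of the sign function. Truncation at degree $k=\lceil2\sigma^{-2}\log(100/\epsilon)\rceil$ therefore has $L^2$ error at most $\rho^k\le\epsilon/100$.

Let $h(z)\in\mathbb R^D$ list the orthonormal Hermite polynomials of total degree at most $k$, so that $D\le(d+1)^k$. The truncation of $\psi(w^\top z)$ equals $b_w^\top h(z)$ for a known vector with $\|b_w\|\le1$. Put $\mu=\mathbb E\,h(z)$. An admissible density has squared $L^2(\gamma)$ norm at most $2$, so the Bessel and Cauchy-Schwarz inequalities yield

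$$\|\mu\|^2\le2,\qquad \big|U(w)-b_w^\top\mu-\mathbb E\,r(w^\top z)\big|\le\epsilon/50.\tag{3}$$

### A. The SMSP algorithm

The vector $\mu$ is too long to store, so we keep random projections of it, each estimated from its own mini-batch. The remainder has small variance by Eq. (2), so few pairs are needed to estimate it.

Let $\mathcal W$ be an $\epsilon/4$-net of the unit sphere with $\log|\mathcal W|\le Cd\ell$. Set

$$K_1=\lceil Cd\ell\rceil,\qquad K_2=\lceil2000/\epsilon^2\rceil,\qquad S=\lceil C\sigma d\ell/\epsilon^2\rceil.$$

Let $\tilde z$ be $z$ rounded to a grid with error at most $\epsilon/200$ in norm, except that $\tilde z=0$ when $\|z\|>20\sqrt d/\epsilon$. It occupies $O(d\ell)$ bits.

**Algorithm 1** Sketched Moments and Stored Pairs (SMSP)

1. **Require:** $\epsilon,\sigma$. **Input:** a stream of differences $z$.
2. Independently for each $i\le K_1$, draw a seed for vectors $e_{i1},\dots,e_{iK_2}\in\{\pm1\}^D$ whose $K_2D$ entries are uniform and 4-wise independent.
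3. For each $(i,j)$ in turn, average $e_{ij}^\top h(z)$ over the next $D$ pairs and store the result as $m_{ij}$. Round the summands and the average to multiples of $\epsilon/100$.
4. Store $\tilde z_1,\dots,\tilde z_S$ for the next $S$ pairs.
5. **Output:** the $w\in\mathcal W$ that maximizes
$$\widehat U(w)=\operatorname*{median}_{i\le K_1}\ \frac1{K_2}\sum_{j}m_{ij}\,e_{ij}^\top b_w+\frac1S\sum_{t=1}^S r(w^\top\tilde z_t).$$

The last step is an exhaustive search. SMSP is designed to save memory, and we make no claim about its speed.

## IV. THEORETICAL ANALYSIS

We first analyze SMSP. We then construct a hard family and show that no learner with much less memory succeeds on it.

### A. Upper Bound

**Proposition 1:** SMSP is an $\epsilon$-learner with

$$\log n\le C\ell^2/\sigma^2,\qquad M\le C\big(\sigma d^2\ell^2+d\ell^3\big)/\epsilon^2.$$

For $\sigma=1$ the sketch can be omitted, and then $n\le Cd\ell/\epsilon^2$. For $\sigma=\epsilon/20$ the stored pairs can be omitted, and then $M\le Cd\ell^3/\epsilon^2$.

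**Proof:** Fix $w\in\mathcal W$ and ignore rounding for the moment. Given the signs, $m_{ij}$ has mean $e_{ij}^\top\mu$ and variance at most $2\|e_{ij}\|^2/D=2$. Hence $m_{ij}e_{ij}^\top b_w$ has mean $b_w^\top\mu$ and second moment at most $3\|\mu\|^2+2\le8$. These terms are uncorrelated for different $j$. By Chebyshev's inequality their average is within $\epsilon/5$ of $b_w^\top\mu$ with probability at least $0.9$.

Rounding changes this average by at most $(\epsilon/50)K_2^{-1}\sum_j|e_{ij}^\top b_w|$. By Markov's inequality the change is at most $\epsilon/5$ with probability at least $0.9$. The groups are independent, so with probability at least $0.95$ the median is within $2\epsilon/5$ of $b_w^\top\mu$ for all $w\in\mathcal W$.

Next, $w^\top z$ has Lebesgue density at most $1$. A monotone function $f$ with values in $[-1,1]$ satisfies $\int|f(t+\eta)-f(t-\eta)|\,dt\le4\eta$, and $r$ is a difference of two such functions. Also $P(\|z\|>20\sqrt d/\epsilon)\le\epsilon^2/200$. Therefore

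$$\mathbb E\,|r(w^\top\tilde z)-r(w^\top z)|\le\epsilon/20.\tag{4}$$

With Eq. (2) this gives $\mathbb E\,r(w^\top\tilde z)^2\le3\sigma$. By Bernstein's inequality, with probability at least $0.95$ the average over stored pairs is within $\epsilon/10$ of its mean for all $w\in\mathcal W$.

Adding the errors to Eq. (3), we get $|\widehat U-U|\le0.6\epsilon$ on $\mathcal W$. Admissibility gives $|\mathrm{AUC}(w)-\mathrm{AUC}(w')|\le2\angle(w,w')/\pi\le\|w-w'\|$. The output thus loses at most $0.6\epsilon+\epsilon/4<\epsilon$ in AUC.

It remains to count bits. Abort if some $|m_{ij}|$ exceeds $(d/\epsilon)^C$ or some summand exceeds $D(d/\epsilon)^C$ in absolute value. By the second moment bounds and a union bound, this has probability at most $0.01$. The $m_{ij}$ then take $O(K_1K_2\ell)$ bits. The seeds and the one running sum take $O(K_1\log(DK_2))=O(dk\ell^2)$ bits, where $k=O(\ell/\epsilon^2)$. The stored pairs take $O(Sd\ell)$ bits. The number of pairs read is $K_1K_2D+S$.

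Finally, $\psi=0$ when $\sigma=1$, and $|\mathbb E\,r(w^\top z)|\le\epsilon/10$ when $\sigma=\epsilon/20$. This gives the two special cases. ∎

### B. A Hard Family

For the rest of this section assume, with $C_0$ large and $c_0$ small enough, that

$$n\ge C_0\,d\ell/\epsilon^2,\qquad \log n\le c_0\min\{d,\epsilon^{-2}\}/\ell^2.\tag{5}$$

In particular $d$ and $n$ exceed any fixed constant. Define

$$J=\lceil\sqrt{\log n}\,\rceil,\qquad \Delta=120\sqrt{\log 2J},\qquad a=42\Delta\epsilon,\qquad \chi=4Ja^2.$$

By Eq. (5) we have $J\ge8$ and $aJ\le1$, and so $\chi\le1/2$. Let $\Omega_+=\{j\Delta:J<j\le2J\}$ and $\Omega=\Omega_+\cup(-\Omega_+)$. For $\theta\in\mathbb R^d$ put

$$g_\theta(z)=a\sum_{\omega\in\Omega_+}\sin\big(\omega\,\theta^\top z/\sqrt d\big).$$

Since $g_\theta$ is odd and $|g_\theta|\le1$, the measure $P_\theta=(1+g_\theta)\gamma$ is a probability law with density at most $2$.

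For ranking we take $\mathcal P^+=P_\theta$ and place the negatives at the origin. For classification we present $(yz,y)$, where $z\sim P_\theta$ and $y$ is an independent uniform sign. Then $x=yz$ has law $\gamma$, and $\mathbb E[y\mid x]=g_\theta(x)$.

In both cases we may regard the learner as reading $z_1,\dots,z_n\sim P_\theta$ and returning a function $f$ with $|f|\le1$. For ranking, $f(z)=\mathrm{sign}(w^\top z)$. Its AUC or accuracy is $\frac12+\frac12\mathbb E_\gamma[g_\theta f]$.

We will use the following small-ball estimate, which holds for all $v\in\mathbb R^d$:

$$\gamma\{z:\|z/\sqrt d-v\|\le1/5\}\le(\sqrt e/5)^d\le e^{-d}.\tag{6}$$

It follows by multiplying the volume of the ball by the maximal density.

**Lemma 2:** (i) If $\frac12\le\|\theta\|/\sqrt d\le2$, then $w=\theta/\|\theta\|$ has AUC at least $\frac12+2\epsilon$.

(ii) If $|f|\le1$, then $\gamma\{\theta:\mathbb E_\gamma[g_\theta f]\ge2\epsilon\}\le J\epsilon^{-2}e^{-d}$.

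**Proof:** (i) The function $\Psi(s)=\int_0^\infty\sin(st)e^{-t^2/2}dt$ satisfies $\Psi'=1-s\Psi$ and $\Psi(0)=0$. For $s\ge1$ it follows that

$$\Psi(s)=\int_0^se^{(t^2-s^2)/2}dt\ge\int_0^se^{-s(s-t)}dt\ge\frac1{2s}.$$

Therefore

$$\mathrm{AUC}(w)-\frac12=\frac a{\sqrt{2\pi}}\sum_{\omega\in\Omega_+}\Psi\Big(\frac{\omega\|\theta\|}{\sqrt d}\Big)\ge\frac{a}{8\sqrt{2\pi}\,\Delta}\ge2\epsilon.$$

(ii) Since $aJ\le1$, each such $\theta$ has $|\mathbb E_\gamma[fe^{i\omega\theta^\top z/\sqrt d}]|\ge2\epsilon$ for some $\omega\in\Omega_+$. Fix $\omega$, and take $m$ vectors with this property at mutual distances above $\sqrt d/5$. The corresponding exponentials are unit vectors in $L^2(\gamma)$ with inner products at most $e^{-\omega^2/50}\le1/n\le\epsilon^2$. Their Gram matrix has norm at most $1+m\epsilon^2$, so $4\epsilon^2m\le1+m\epsilon^2$. Thus $m\le\epsilon^{-2}$, and at most $\epsilon^{-2}$ balls of radius $\sqrt d/5$ cover these $\theta$. Apply Eq. (6) and sum over $\omega$. ∎

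### C. Peaks of a Gaussian Mixture

Write $G_\beta(\xi)=e^{-\beta\|\xi\|^2}$. The next lemma shows that a random shift almost never carries one peak of a Gaussian mixture to another. The required length of the shift depends only on the tolerance $\eta$ that defines a peak. It does not depend on the mass parameter $L$, which will be much larger.

**Lemma 3:** Let $\beta\ge1/8$, $1\le\eta\le L$ and $H>0$. Let $\nu$ be a measure on $\mathbb R^d$ of mass at most $e^LH$ such that $F:=G_\beta*\nu\le H$ everywhere. Put $\mathcal K=\{v:F(v)\ge e^{-\eta}H\}$. If $|\omega|\ge120\sqrt\eta$, then

$$\gamma\{z:\omega z/\sqrt d\in\mathcal K-\mathcal K\}\le\exp\big(40L\log(eL)-d\big).$$

**Proof:** We show that $\exp(20L\log(eL))$ balls of radius $12\sqrt\eta$ cover $\mathcal K$. The square of this number of balls of radius $24\sqrt\eta\le|\omega|/5$ then covers $\mathcal K-\mathcal K$, and Eq. (6) finishes the proof.

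We may assume $\nu\ne0$. For any $v$ define the probability measure $\tau_v(d\xi)=G_\beta(v-\xi)\nu(d\xi)/F(v)$, and let $\bar v$ be its mean. Let $\nu_0$ be $\nu$ normalized to mass one. For $v\in\mathcal K$ and arbitrary $v'\in\mathbb R^d$, direct calculation gives

$$\mathrm{KL}(\tau_v\|\nu_0)+\beta\,\mathbb E_{\tau_v}\|\xi-v\|^2=\log\frac{\nu(\mathbb R^d)}{F(v)}\le2L,\tag{7}$$

$$\mathrm{KL}(\tau_v\|\tau_{v'})=\beta\|\bar v-v'\|^2-\beta\|\bar v-v\|^2+\log\frac{F(v')}{F(v)}.\tag{8}$$

The last logarithm is at most $\eta$. Taking $v'=\bar v$ shows that $\beta\|\bar v-v\|^2\le\eta$.

Now let $v$ be uniform on a finite set $\mathcal K_0\subseteq\mathcal K$ whose points are more than $12\sqrt\eta$ apart. Given $v$, draw $\xi_1,\dots,\xi_m$ independently from $\tau_v$, where $m=\lceil2L/\eta\rceil\le3L/\eta$. Let $\hat\xi_j$ be the average of the first $j$ draws. By Eq. (7), $\beta\,\mathbb E\|\hat\xi_j-\bar v\|^2\le2L/j$.

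Mutual information is at most the expected divergence to any reference law. We use $\nu_0$ as the reference for the first draw and $\tau_{\hat\xi_j}$ for draw $j+1$. The chain rule and Eqs. (7) and (8) give

$$I(v;\xi_1,\dots,\xi_m)\le2L+\sum_{j=1}^{m-1}\Big(\frac{2L}j+\eta\Big)\le7L+2L\log(3L).$$

On the other hand, $\mathbb E\|\hat\xi_m-v\|^2\le(2L/m+\eta)/\beta\le16\eta$. So the point of $\mathcal K_0$ nearest to $\hat\xi_m$ differs from $v$ with probability at most $16/36<1/2$. Fano's inequality yields

$$\log|\mathcal K_0|\le14L+4L\log(3L)+2\log2\le20L\log(eL).$$

A maximal such set $\mathcal K_0$ provides the cover. ∎

### D. Pruning the Likelihood Ratio

Set

$$q=\lfloor d/(10^4\ell^2)\rfloor,\qquad A=e^{q/4},\qquad \kappa=2^{-q},\qquad N=e^{4q\ell},\qquad L=10q\ell.$$

Eq. (5) gives $\log n\le q/8$. Also $N^2\le e^L\kappa$, and the bound in Lemma 3 is at most $e^{-0.96d}$. Fix a deterministic learner with

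$$M\le qd/(10\chi).\tag{9}$$

Unless stated otherwise, probabilities and expectations now refer to running this learner on independent samples from $\gamma$, with $\theta\sim\gamma$ independent of the samples.

A *word* of length $t$ is a sequence $u\in(\{0\}\cup\Omega)^t$. Its degree $|u|$ is its number of nonzero letters, and its frequency is $\xi_u=d^{-1/2}\sum_ju_jz_j$. Expanding the sines gives

$$\prod_{j\le t}\big(1+g_\theta(z_j)\big)=\sum_uc_ue^{i\theta^\top\xi_u},\qquad|c_u|=(a/2)^{|u|},$$

where $c_u$ is a product of one coefficient per letter. We give each word two weights, $p_u=4^{-|u|}$ and $\lambda_u=(2a^2)^{|u|}$. Both are at most one, and

$$|c_u|^2=2^{-|u|}\lambda_up_u.\tag{10}$$

We will keep only the words whose frequencies the learner still remembers. The set $\mathcal L_t$ of these *live* words is a function of $z_1,\dots,z_t$. Let $\mathcal L_0$ contain just the empty word, and perform the following at step $t$.

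1. Let $\mathcal C_t$ consist of all one-letter extensions of words in $\mathcal L_{t-1}$. The *first test* passes if
$$\sum_{u\in\mathcal C_t}p_uG_{1/8}(v-\xi_u)\le2\quad\text{for all }v.\tag{11}$$

2. For each state $s$, define the nonrandom measure
$$\nu_{t,s}=\mathbb E\Big[\mathbb 1\{\text{first test passes}\}\sum_{u\in\mathcal C_t}p_u\delta_{\xi_u}\ \Big|\ V_t=s\Big],$$
taken to be zero if $s$ has probability zero. The *forgotten* frequencies are $\mathcal Y_{t,s}=\{\xi:(G_{1/8}*\nu_{t,s})(\xi)\le\kappa\}$. Let $\nu'_{t,s}$ be the restriction of $\nu_{t,s}$ to this set.

3. The *second test* passes if, with $s=V_t$,
$$\sum_{u\in\mathcal C_t}\lambda_u(G_{1/8}*\nu_{t,s})(\xi_u)\le2A,\qquad\sum_{u\in\mathcal C_t}\lambda_u(G_{1/2}*\nu'_{t,s})(\xi_u)\le\kappa A.\tag{12}$$

4. If both tests pass, set $\mathcal L_t=\{u\in\mathcal C_t:|u|\le q,\ \xi_u\notin\mathcal Y_{t,V_t}\}$. Otherwise set $\mathcal L_t=\emptyset$.

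Two facts hold with certainty. First, every live word contributes at least $(2a^2)^q\kappa=a^{2q}$ to the first sum in Eq. (12). Since $a\ge\epsilon$, for every $t$ we have

$$|\mathcal C_t|\le(2J+1)\cdot2Aa^{-2q}\le N.\tag{13}$$

In particular each $\nu_{t,s}$ has mass at most $N$. Second,

$$G_{1/8}*\nu_{t,s}\le2,\qquad G_{1/2}*\nu'_{t,s}\le\kappa\quad\text{everywhere}.\tag{14}$$

The first bound is an average of Eq. (11). For the second, fix $v$ and let $\xi_0$ be a nearest point of the nonempty closed set $\mathcal Y_{t,s}$. Every $\xi\in\mathcal Y_{t,s}$ has $\|\xi-\xi_0\|\le2\|\xi-v\|$, so $G_{1/2}(\xi-v)\le G_{1/8}(\xi-\xi_0)$. Integrating gives at most $(G_{1/8}*\nu_{t,s})(\xi_0)\le\kappa$.

**Lemma 4:** With probability at least $1-2e^{-0.9d}$, both tests pass at every step.

**Proof:** Put $\eta_1=\log(4nJ)$ and $\eta_2=\log(2J)$. Both lie in $[1,L]$. Every $\omega\in\Omega$ has $|\omega|\ge J\Delta\ge120\sqrt{\eta_1}$, and distinct elements of $\Omega$ differ by at least $\Delta=120\sqrt{\eta_2}$. Write $\hat z_t=z_t/\sqrt d$.

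(i) *First test.* We show inductively that the left side of Eq. (11) is at most $(1+\frac1{2n})^t<2$. Suppose that

$$F(v):=\sum_{u\in\mathcal L_{t-1}}p_uG_{1/8}(v-\xi_u)\le H:=\big(1+\tfrac1{2n}\big)^{t-1},$$

as is true for $t=1$. The left side of Eq. (11) equals $F(v)+\frac14\sum_{\omega\in\Omega}F(v-\omega\hat z_t)$.

Let $\mathcal K_i=\{F\ge e^{-\eta_i}H\}$ for $i=1,2$. These sets do not depend on $z_t$. By Lemma 3, except with conditional probability $6J^2e^{-0.96d}$,

$$\omega\hat z_t\notin\mathcal K_1-\mathcal K_1\quad\text{and}\quad(\omega-\omega')\hat z_t\notin\mathcal K_2-\mathcal K_2\qquad\text{for all }\omega\ne\omega'\text{ in }\Omega.$$

Assume this holds. If $v\in\mathcal K_1$, none of the points $v-\omega\hat z_t$ lies in $\mathcal K_1$, and the sum is at most $H(1+\frac1{2n})$. If $v\notin\mathcal K_1$, then $F(v)\le H/2$ and at most one of these points lies in $\mathcal K_2$. The sum is then at most $H/2+\frac14(H+2Je^{-\eta_2}H)=H$.

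Discarding words only decreases the sum, so the induction continues. Its total failure probability is at most $6nJ^2e^{-0.96d}\le e^{-0.9d}$.

(ii) *Second test.* Fix $t$ and $s$ in advance. Let $(\beta,\nu,H_0)$ be either $(\frac18,\nu_{t,s},2)$ or $(\frac12,\nu'_{t,s},\kappa)$. For $1\le j\le t$ define

$$F_j(v)=\sum_{u\in\mathcal C_j}\lambda_u(G_\beta*\nu)(\xi_u+v),\qquad H_j=\max\{H_0,\ \sup_vF_j(v)\}.$$

The quantity in Eq. (12) is $F_t(0)\le H_t$.

Let $F$ be the same sum taken over $\mathcal L_{j-1}$. Then $F\le H_{j-1}$, using Eq. (14) when $j=1$. Moreover, $F$ is the convolution of $G_\beta$ with a measure of mass at most $N^2\le e^LH_{j-1}$. Both $F$ and $H_{j-1}$ are determined by $z_1,\dots,z_{j-1}$, and

$$F_j(v)=F(v)+2a^2\sum_{\omega\in\Omega}F(v+\omega\hat z_j).$$

Since $2a^2|\Omega|=\chi$, we always have $H_j\le(1+\chi)H_{j-1}$.

Let $\mathcal K=\{F\ge e^{-\eta_1}H_{j-1}\}$. Call step $j$ *exceptional* if $\omega\hat z_j\in\mathcal K-\mathcal K$ for some $\omega\in\Omega$. At a step that is not exceptional:

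- if $v\in\mathcal K$, then $F_j(v)\le(1+\chi e^{-\eta_1})H_{j-1}$;
- if $v\notin\mathcal K$, then $F_j(v)\le(e^{-\eta_1}+\chi)H_{j-1}\le H_{j-1}$.

Such a step therefore has $H_j\le(1+\frac1{2n})H_{j-1}$.

By Lemma 3, each step is exceptional with conditional probability at most $2Je^{-0.96d}$. Put $R=\lceil2M/d\rceil+2$. The probability of $R$ or more exceptional steps is at most

$$\big(2nJe^{-0.96d}\big)^R\le e^{-dR/2}\le e^{-M-d}.$$

With fewer exceptional steps, Eq. (9) and $\chi\le1/2$ give

$$H_t\le2e^{\chi R}H_0\le2e^{q/5+3/2}H_0\le AH_0.$$

A union bound over $t$, the $2^M$ states and the two choices of $\nu$ costs at most $2ne^{-d}\le e^{-0.9d}$. Outside this event Eq. (12) holds for every $s$, and in particular for $s=V_t$. ∎

The next lemma converts the tests into norm bounds. For a family $\mathcal D\subseteq\mathcal C_t$ determined by $z_1,\dots,z_t$, write

$$\Phi[\mathcal D]=\sum_{u\in\mathcal D}c_ue^{i\theta^\top\xi_u},\qquad \mathcal E(\mathcal D)=\mathbb E\,\big|\mathbb E\big[\Phi[\mathcal D]\mid\theta,V_t\big]\big|^2.$$

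When both tests pass at step $t$, let $\mathcal D_t^{\rm f}$ be the words of $\mathcal C_t$ with forgotten frequencies. Let $\mathcal D_t^{\rm h}$ be the other discarded words, which all have degree above $q$. When a test fails, let both families be empty.

**Lemma 5:** For every $t$, $\ \mathcal E(\mathcal L_t)\le2A$, $\ \mathcal E(\mathcal D_t^{\rm f})\le\kappa A$, and $\ \mathcal E(\mathcal D_t^{\rm h})\le\kappa A$.

**Proof:** Let $\mathcal D$ be one of the three families. Condition on $V_t=s$ and take a second, conditionally independent run, marked by primes. Since $\mathbb E_\theta\,e^{i\theta^\top\xi}=G_{1/2}(\xi)$,

$$\mathbb E_\theta\big|\mathbb E[\Phi[\mathcal D]\mid\theta,s]\big|^2\le\mathbb E\Big[\sum_{u\in\mathcal D,\,u'\in\mathcal D'}|c_u||c_{u'}|\,G_{1/2}(\xi_u-\xi'_{u'})\ \Big|\ s\Big].$$

By Eq. (10) and the inequality of arithmetic and geometric means,

$$|c_u||c_{u'}|\le\tfrac12\big(2^{-|u|}\lambda_up_{u'}+2^{-|u'|}\lambda_{u'}p_u\big).$$

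The two terms contribute equally by symmetry. Averaging over the second run, we obtain the bound

$$\mathbb E\Big[\sum_{u\in\mathcal D}2^{-|u|}\lambda_u\,(G_{1/2}*\nu^{\mathcal D})(\xi_u)\ \Big|\ s\Big],\qquad \nu^{\mathcal D}:=\mathbb E\Big[\sum_{u\in\mathcal D}p_u\delta_{\xi_u}\ \Big|\ s\Big].$$

The family $\mathcal D$ is empty unless both tests pass. Hence $\nu^{\mathcal D}\le\nu_{t,s}$, and Eq. (12) applies whenever the sum is nonempty.

As $G_{1/2}\le G_{1/8}$, the first part of Eq. (12) gives $2A$ for $\mathcal L_t$. For $\mathcal D_t^{\rm h}$ it gives $2^{-q-1}\cdot2A=\kappa A$. For $\mathcal D_t^{\rm f}$ we have $\nu^{\mathcal D}\le\nu'_{t,s}$, and the second part gives $\kappa A$. ∎

### E. The Tradeoff

We can now prove the main result.

**Theorem 6:** There are absolute constants $c_0,C_0,c,C>0$ such that the following holds. If $n\ge C_0d\ell/\epsilon^2$ and $\log n\le c_0\min\{d,\epsilon^{-2}\}/\ell^2$, where $\ell=\log(d/\epsilon)$, then

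$$\frac{c}{\ell^3}\cdot\frac{d^2}{\epsilon^2\sqrt{\log n}}\ \le\ M^\star(d,\epsilon,n)\ \le\ C\ell^3\cdot\frac{d^2}{\epsilon^2\sqrt{\log n}}.$$

This holds both for admissible AUC maximization and for agnostic classification under the Gaussian distribution.

**Proof:** For the upper bound, apply Proposition 1 with $\sigma=\min\{1,C\ell/\sqrt{\log n}\}$, omitting the sketch if $\sigma=1$. By Eq. (5), $\sigma\ge\epsilon/20$ and at most $n$ inputs are read. The term $d\ell^3/\epsilon^2$ is absorbed because $\sqrt{\log n}\le d$.

For the lower bound, suppose that an $\epsilon$-learner satisfies Eq. (9). Say that it *wins* if its output $f$ has $\mathbb E_\gamma[g_\theta f]\ge2\epsilon$. Draw $\theta\sim\gamma$ and run it on samples from $P_\theta$. By Lemma 2(i) and the concentration of $\|\theta\|$, it wins with probability at least $0.6$. Fix its random string so that this remains true, and apply the construction of Section IV-D.

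Let $\Gamma_t=\Phi[\mathcal C_t\setminus\mathcal L_t]$. Since $\Phi[\mathcal C_t]=\Phi[\mathcal L_{t-1}](1+g_\theta(z_t))$, telescoping gives

$$\prod_{j\le n}\big(1+g_\theta(z_j)\big)=\Phi[\mathcal L_n]+\sum_{t=1}^n\Gamma_t\prod_{j>t}\big(1+g_\theta(z_j)\big).\tag{15}$$

Let $W(\theta,V_n)$ be the indicator of winning. Let $W_t(\theta,s)\in[0,1]$ be the probability of winning from state $s$ at time $t$ when the remaining samples come from $P_\theta$. Multiply Eq. (15) by $W$ and take expectations. The future of the learner depends on its past only through $V_t$, so

$$0.6\le\big|\mathbb E\big[\Phi[\mathcal L_n]\,W(\theta,V_n)\big]\big|+\sum_{t=1}^n\big|\mathbb E\big[\Gamma_t\,W_t(\theta,V_t)\big]\big|.\tag{16}$$

In these expectations $V_n$ is independent of $\theta$, so Lemma 2(ii) gives $\mathbb EW\le J\epsilon^{-2}e^{-d}$. Condition on $(\theta,V_n)$ and apply Cauchy-Schwarz with Lemma 5. The first term of Eq. (16) is then at most $(2AJ\epsilon^{-2}e^{-d})^{1/2}$.

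If both tests pass at step $t$, then $\Gamma_t=\Phi[\mathcal D_t^{\rm f}]+\Phi[\mathcal D_t^{\rm h}]$. Otherwise $|\Gamma_t|\le N$ by Eq. (13). By Lemmas 4 and 5, the $t$th term of the sum is at most $2\sqrt{\kappa A}+2Ne^{-0.9d}$. Altogether,

$$0.6\le\big(2AJ\epsilon^{-2}e^{-d}\big)^{1/2}+2n\sqrt{\kappa A}+2nNe^{-0.9d}.$$

Each of $J$, $\epsilon^{-2}$ and $n$ is at most $e^{q/8}$, and $N\le e^{d/1000}$. The right side is therefore at most $2e^{-0.09q}+2e^{-0.4d}$, which is a contradiction since $q$ and $d$ are large.

Hence every $\epsilon$-learner has $M>qd/(10\chi)$. Finally $q\ge cd/\ell^2$ and $\chi\le C\epsilon^2J\log(2J)\le C\epsilon^2\ell\sqrt{\log n}$, which gives the lower bound. ∎

The factor $\sqrt{\log n}$ has the same origin in both bounds. With $n$ samples, averages can resolve the distribution down to distances of about $1/\sqrt{\log n}$ from a decision boundary. What happens closer to the boundary has to be learned from stored pairs.

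## V. CONSEQUENCES

The results above are theoretical, and we report no experiments. This section describes what they imply in three regimes.

### A. Sample Size at a Fixed Memory Budget

Suppose $M=d^2/(K\epsilon^2)$, where $C\ell^4\le K\le c\min\{\sqrt d,1/\epsilon\}/\ell^4$. Since $M^\star$ is nonincreasing in $n$, Theorem 6 shows that the least sufficient sample size satisfies

$$cK^2/\ell^6\le\log n\le CK^2\ell^6.$$

For example, take $\epsilon=d^{-1/2}$. With $d^{3+o(1)}$ bits, $d^{2+o(1)}$ pairs suffice. With $d^{2.9}$ bits, the number of pairs needed is $\exp(d^{0.2+o(1)})$.

### B. Arbitrary Distributions

Consider arbitrary class distributions on features with $C\ell$ bits per coordinate. By the Vapnik-Chervonenkis bound for halfspaces, maximizing the empirical AUC of $O(d/\epsilon^2)$ stored pairs gives accuracy $\epsilon$. This takes $O(d^2\ell/\epsilon^2)$ bits.

Conversely, Eq. (4) with $\sigma=1$ shows that rounding an admissible instance changes every AUC by at most $\epsilon/40$. An $\epsilon$-learner for rounded features is thus a $2\epsilon$-learner for admissible instances, and Theorem 6 applies to it whenever $(d,2\epsilon,n)$ satisfies Eq. (5).

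In that range, if $n$ is at most quasi-polynomial in $d/\epsilon$, the distribution-free memory requirement is $d^2/\epsilon^2$ up to polylogarithmic factors. So uniform pair sampling, the first step of MBA, is already a nearly optimal summary for the true AUC. The comparison includes any one-pass method based on surrogates, feature maps or neural networks.

### C. The End of the Range

The upper limit on $n$ in Theorem 6 is also correct up to powers of $\ell$ in the exponent. If $\log n\ge Cd\ell$, a learner can evaluate each point of $\mathcal W$ on fresh pairs and keep the best, using $O(d\ell)$ bits.

If $\epsilon^{-2}\le d$ and $\log n\ge C\ell^2/\epsilon^2$, Proposition 1 needs no stored pairs. The memory then falls from about $d^2/\epsilon$ to $O(d\ell^3/\epsilon^2)$.

## VI. CONCLUSION

This paper has determined the memory needed for one-pass maximization of the true AUC on admissible instances, and for agnostic learning of Gaussian halfspaces, up to powers of $\log(d/\epsilon)$. The answer, $d^2/(\epsilon^2\sqrt{\log n})$, is attained by combining sketched moments of pairwise differences with a small random set of pairs. Additional data can replace stored pairs, but only at an exponential price. The analysis does not cover multiple passes. It also leaves open whether the factor $\sqrt{\log n}$ can be saved without Gaussian domination.
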